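\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{objective}{Objective}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Feo}{F_{\mathrm{EO}}}
\newcommand{\dgc}{\textsc{DGC}}
\newcommand{\nmscg}{\textsc{NMSCG}}

\title{Multi-Perturbation Experimental Design via Hypergraph Cuts:\\ A Short Proof of Near-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventions reveal edge directions in a causal graph that observation leaves open. Sussex, Krause and Uhler showed that their algorithm for choosing a batch of multi-variable interventions orients, in expectation and up to an additive error, a $1-\eu^{-1/\eu}$ fraction of the optimal number of edges. Their proof rests on two submodularity properties, established by repeated case analysis of the Meek rules. We replace this analysis by one elementary lemma: each undirected edge has an associated set of nodes, and the edge becomes oriented exactly when an intervention contains some but not all of that set. The objective is therefore the weight of a hypergraph cut, and the theorem follows in its general weighted form. The lemma also shows that greedy coverage followed by random grouping achieves a better ratio.
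\end{abstract}

\section{Introduction}

A causal system is often modelled by a directed acyclic graph (DAG) whose edges point from causes to their direct effects. Observational data determine this graph only up to its \emph{Markov equivalence class} \cite{verma}, and the remaining edge directions have to be found by experiment.

Sussex, Krause and Uhler \cite{sussex} study how to choose a batch of $m$ experiments, each perturbing at most $q$ variables, so as to orient as many edges as possible. Their main result \cite[Theorem~2]{sussex} is a constant-factor guarantee for the algorithm \textsc{Double Greedy Continuous} (\dgc). Nearly all of its proof is spent showing that the objective is submodular in two senses: as a function of the batch, and as a function of the targets of one intervention. The second sense is delicate, because adding a target can destroy information.

We give a short proof of the same theorem. The idea is visible in the DAG $1\to2\to3\to4$, where observation orients nothing. An intervention orients $2\to3$ exactly when it contains one or two of the nodes $1,2,3$. We show that \emph{every} undirected edge of \emph{every} DAG behaves in this way, with a suitable set in place of $\{1,2,3\}$. The argument compares two equivalent DAGs directly. It uses no orientation rules, no chordality and no structure theory of essential graphs.

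Section~\ref{sec:background} fixes notation and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} states the lemma, the theorem, and a by-product that avoids continuous optimization altogether. Complete proofs are in the appendix.

\section{Background and Problem Statement}
\label{sec:background}

\paragraph{Causal DAGs} All DAGs have node set $[p]=\{1,\dots,p\}$, with $p\ge2$. The \emph{skeleton} of a DAG is its underlying undirected graph. A \emph{collider} is a path $x\to y\leftarrow z$ with $x$ and $z$ non-adjacent.

\paragraph{Interventions} A (hard) \emph{intervention} is a set $I\subseteq[p]$, and a \emph{batch} $\xi$ is a set of interventions. We say that $I$ \emph{cuts} a set $S$ of nodes if it contains some but not all of $S$, and that $\xi$ cuts $S$ if one of its members does. An edge is cut if its pair of endpoints is.

Two DAGs are \emph{$\xi$-Markov equivalent}, written $H\sim_\xi G$, if
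\begin{center}
they have the same skeleton and colliders, and they agree on every edge cut by $\xi$.
\end{center}
This is the standard graphical form of the notion when observational data are available \cite[Theorem~10(iv)]{hauser}. An edge of $G$ is \emph{$\xi$-reversible} if some $H\sim_\xi G$ directs it the other way. These are, by definition, the undirected edges of the essential graph $\mathrm{Ess}^\xi(G)$. A $\xi$-reversible edge is also $\emptyset$-reversible.

\paragraph{Choosing optimal interventions} Let $\xi'$ be the interventions already performed, possibly none, and let $\mathcal G$ be the $\xi'$-equivalence class of the true DAG. For $G\in\mathcal G$, let $E'(G)$ be its set of $\xi'$-reversible edges. The edges \emph{oriented} by a new batch $\xi$ are
\[
R(\xi,G)=\{e\in E'(G): e\text{ is not }(\xi\cup\xi')\text{-reversible}\}.
\]
The Meek rules \cite{meek} compute this set in polynomial time, but we only need its definition. We use the general form of the objective from \cite[Section~4.1]{sussex}.

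\begin{objective}[Edge-orientation]
For weights $a(G)\ge0$ and $w(e)\ge0$,
\[
\Feo(\xi)=\sum_{G\in\mathcal G}a(G)\sum_{e\in R(\xi,G)}w(e).
\]
\end{objective}

The unweighted objective has uniform $a$ and $w\equiv1$. By moving a constant factor into $w$, we take $a$ to be a probability distribution. As in \cite{sussex}, algorithms may sample DAGs from it, and their cost is the number of evaluations of $R$. Let $C_{m,q}$ be the set of batches of at most $m$ interventions, each of size at most $q$, and let $\xi^*$ maximize $\Feo$ over $C_{m,q}$.

\section{Related Work}
\label{sec:related}

Sussex et al.\ \cite{sussex} obtain their two submodularity lemmas from four passes through the Meek rules: an infinite descent for a property of triangles, a minimal-counterexample argument, and two arguments on derivation trees. Lemma~\ref{lem:cut} replaces all four. The final step of our proof is the usual greedy recursion \cite{nemhauser}, as is theirs. Like them, we quote the guarantee of the general-purpose optimizer that \dgc{} calls \cite{mokhtari}.

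Ghassami et al.\ \cite{ghassami} introduced the objective for single-node interventions, together with the identity $R(\xi_1\cup\xi_2,G)=R(\xi_1,G)\cup R(\xi_2,G)$. Choo and Shiragur \cite{choo} give a shorter, corrected proof of this identity for arbitrary interventions. It implies submodularity in the batch, but does not address the targets within one intervention.

Closest to our lemma is another result of Choo and Shiragur \cite{choo}. In a DAG without colliders, the single nodes whose intervention orients $u\to v$ form an interval of the ancestor order, running from an ancestor of $u$ to $v$. In that case our set is their interval. To our knowledge, its description as a smallest closed set and the cut criterion for multi-node interventions are new.

Andersson et al.\ \cite{andersson} and Hauser and B\"uhlmann \cite{hauser} show that the nodes of a chain component of an essential graph share their outside parents, and that components can be reoriented independently. The two halves of our proof are modelled on these facts, but use neither. Reorienting inside a set that looks uniform from outside is also familiar from Gallai's work on transitive orientations \cite{gallai}.

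\section{Greedy Algorithms via Hypergraph Cuts}
\label{sec:method}

We first rewrite the objective, and then read off guarantees for two algorithms. Recall that a set function $g$ is \emph{submodular} if $g(I\cup\{v\})-g(I)\ge g(J\cup\{v\})-g(J)$ whenever $I\subseteq J$ and $v\notin J$.

\subsection{Rewriting the Edge-orientation Objective}

\begin{definition}
A set $S\subseteq[p]$ is \emph{closed} in a DAG $G$ if every node outside $S$ that is a parent of one node of $S$ is a parent of all nodes of $S$. The \emph{hull} $S(e,G)$ of an edge $e$ is the smallest closed set containing both endpoints of $e$.
\end{definition}

The hull exists because $[p]$ is closed and an intersection of closed sets is closed. Indeed, an outside parent of a node in the intersection lies outside one of the sets, and so is a parent of that whole set.

\begin{lemma}
\label{lem:cut}
Let $e$ be an $\emptyset$-reversible edge of a DAG $G$, and let $\xi$ be any batch. Then $e$ is $\xi$-reversible if and only if $\xi$ does not cut $S(e,G)$.
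\end{lemma}

For $e\in E'(G)$, the lemma says that $\xi'$ does not cut $S(e,G)$. Applied to $\xi\cup\xi'$, it then says that $e\in R(\xi,G)$ exactly when $\xi$ cuts $S(e,G)$. Hence
\begin{equation}
\label{eq:cut}
\Feo(\xi)=\sum_{S\subseteq[p]}c(S)\,\one(\xi\text{ cuts }S),
\end{equation}
where $c(S)\ge0$ is the sum of $a(G)w(e)$ over all $G\in\mathcal G$ and $e\in E'(G)$ with hull $S$. The two properties that \dgc{} needs follow at once from this formula.

\begin{lemma}
\label{lem:gain}
For every batch $\xi$, the gain $g_\xi(I)=\Feo(\xi\cup\{I\})-\Feo(\xi)$ is a nonnegative submodular function of $I\subseteq[p]$, and
\[
\Feo(\xi^*)-\Feo(\xi)\le\sum_{I\in\xi^*}g_\xi(I).
\]
\end{lemma}

\subsection{Optimizing with Double Greedy Continuous}

\dgc{} starts from $\xi=\emptyset$ and runs for $m$ rounds. In each round it applies Non-monotone Stochastic Continuous Greedy (\nmscg) \cite{mokhtari} to $I\mapsto\Feo(\xi\cup\{I\})$ under the constraint $|I|\le q$, estimating gradients from sampled DAGs. It converts the fractional output to a set by randomized pipage rounding \cite{calinescu,vondrak}, and adds this set to $\xi$. The subroutine has the following published guarantee, which concerns arbitrary submodular functions.

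\begin{theorem}[Mokhtari et al.\ \cite{mokhtari}]
\label{thm:nmscg}
Let $g=\E[\hat g]$, where $\hat g:2^{[p]}\to[0,W]$ is a random submodular function, and let $\eta>0$. Using $\bigO(p^{5/2}/\eta^3)$ sampled differences $\hat g(J\cup\{i\})-\hat g(J\setminus\{i\})$, and no other access to $g$, \nmscg{} with pipage rounding returns a set $I$ with $|I|\le q$ and
\[
\E[g(I)]\ge\frac1\eu\max_{|J|\le q}g(J)-\eta .
\]
\end{theorem}

Together with Lemma~\ref{lem:gain}, this gives the main theorem.

\begin{theorem}[Sussex et al.\ {\cite[Theorem~2]{sussex}}]
\label{thm:main}
For any weights $a,w$, any earlier interventions $\xi'$ and any $\epsilon>0$, \dgc{} uses $\bigO(m^4p^{5/2}/\epsilon^3)$ evaluations of $R$ and returns $\xi\in C_{m,q}$ with
\[
\E[\Feo(\xi)]\ge\Big(1-\frac1{\eu^{1/\eu}}\Big)\Feo(\xi^*)-\epsilon .
\]
\end{theorem}

Here, as in \cite{sussex}, the cost is that of $m$ calls to the subroutine at accuracy of order $\epsilon/m$. The implied constant is thus inherited from \cite{mokhtari}, where it absorbs the scale of the function and the rank and radius of the constraint set.

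\subsection{Optimizing without a Continuous Relaxation}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that if the algorithm may be changed, Theorem~\ref{thm:nmscg} can be dropped too. A batch can only cut the hulls that its targets meet. Conversely, a random grouping of the targets cuts each such hull with probability at least $1/2$.

Let $k=\min\{mq,p\}$, and let $Q_G(U)$ be the total weight of the edges in $E'(G)$ whose hull meets $U$. Given $\lambda\in(0,1/4]$, proceed as follows.
\begin{enumerate}
\item Sample $N=\lceil p\ln p/\lambda^2\rceil$ DAGs independently from $a$. Find the hulls of each sample $G$ with $p$ evaluations of $R$: by Lemma~\ref{lem:cut}, $i\in S(e,G)$ if and only if $e\in R(\{\{i\}\},G)$.
\item Greedily choose a set $U$ of $k$ nodes for the coverage function $\hat Q$, the sample average of $Q_G$.
\item If $m\ge2$, take $m$ interventions with $q$ slots each, and place the nodes of $U$ in distinct slots uniformly at random. If $m=1$, intervene on a uniformly random subset of $U$.
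\end{enumerate}
Step 2 is the single-node greedy method of \cite{ghassami} with budget $k$, which \cite{sussex} propose for soft interventions. Step 3 is the textbook random cut.

\begin{theorem}
\label{thm:deal}
Suppose that $w(e)$ does not depend on the direction of $e$, as in the unweighted objective. The procedure above uses $p\lceil p\ln p/\lambda^2\rceil$ evaluations of $R$ and returns $\xi\in C_{m,q}$ with
\[
\E[\Feo(\xi)]\ge\max\Big\{\frac12,\,1-\frac1m\Big\}\Big(1-\frac1\eu-2\lambda\Big)\Feo(\xi^*).
\]
\end{theorem}

For $\lambda=1/200$ the ratio exceeds $0.311$ for every $m$, whereas $1-\eu^{-1/\eu}<0.308$. There is no additive error, and the cost is $\bigO(p^2\log p)$ with an absolute constant.

\section{Conclusions}

A batch of hard interventions orients an edge precisely when it cuts the hull of that edge. This one fact accounts for both submodularity properties behind the guarantee of \cite{sussex}. It also reduces multi-perturbation design to maximum coverage, at the loss of a factor that tends to $1$ as the batch grows.

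\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Lemma~\ref{lem:cut}}

Write $S=S(e,G)$.

\paragraph{Only if} Let $H\sim_\xi G$ reverse $e$. Call an edge \emph{flipped} if $G$ and $H$ direct it differently. In the undirected graph of flipped edges, let $T$ be the node set of the component containing $e$. The batch $\xi$ cuts no flipped edge, so it does not cut $T$. It suffices to show that $T$ is closed, since then $S\subseteq T$.

Let $z\notin T$ be a parent of $x\in T$, and let $xy$ be a flipped edge. No edge between $z$ and $T$ is flipped, so one of $G,H$ contains $z\to x\leftarrow y$ and the other contains $z\to x\to y$. The two DAGs have the same colliders, so $z$ and $y$ are adjacent. Acyclicity forces $z\to y$ in the second DAG, and hence in both. Repeating this along flipped edges shows that $z$ is a parent of every node of $T$.

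\paragraph{If} Suppose that $\xi$ does not cut $S$, and let $H\sim_\emptyset G$ reverse $e$. Call an edge \emph{inner} if both endpoints lie in $S$. Let $K$ direct the inner edges as in $H$ and all other edges as in $G$. Then $K$ reverses $e$. It agrees with $G$ on every edge cut by $\xi$, because no such edge is inner. To conclude that $K\sim_\xi G$, we check two things.

\emph{$K$ is acyclic.} A directed cycle in $K$ must use an inner edge, as $G$ is acyclic, and must leave $S$, as $H$ is acyclic. So it contains a path $x\to z_1\to\dots\to z_r\to y$ with $r\ge1$, $x,y\in S$ and all $z_i\notin S$. This path lies in $G$. Since $S$ is closed, $G$ also contains $z_r\to x$, which gives a cycle in $G$, a contradiction.

\emph{$K$ has the colliders of $G$.} Take a path $x-y-z$ in the skeleton with $x,z$ non-adjacent. If both edges are inner, or neither is, then $K$ directs the path as $H$ does, or as $G$ does. In either case it is a collider in $K$ exactly when it is one in $G$. Otherwise we may assume $x,y\in S$ and $z\notin S$. As $z$ is not a parent of $x$ and $S$ is closed, $z$ is not a parent of $y$. So $y\to z$ in both $G$ and $K$, and the path is a collider in neither. \qed

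\subsection{Proof of Lemma~\ref{lem:gain}}

By \eqref{eq:cut},
\[
g_\xi(I)=\sum_{S\text{ not cut by }\xi}c(S)\,\one(I\text{ cuts }S)\ \ge\ 0 .
\]
Adding a node $v\notin I$ changes $\one(I\text{ cuts }S)$ by $0$ if $v\notin S$, and by $\one(I\cap S=\emptyset)-\one(S\setminus\{v\}\subseteq I)$ if $v\in S$. This change is non-increasing in $I$, so $g_\xi$ is submodular. Finally, each set cut by $\xi^*$ but not by $\xi$ contributes its weight to $g_\xi(I)$ for some $I\in\xi^*$, which gives the inequality. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Run each round with accuracy $\eta=\epsilon/m$. Let $\xi_t$ be the batch after $t$ rounds, and let $\delta_t=\Feo(\xi^*)-\Feo(\xi_t)$, so that $\delta_0=\Feo(\xi^*)$.

Condition on $\xi_t$. The subroutine sees only differences, so running it on $I\mapsto\Feo(\xi_t\cup\{I\})$ is the same as running it on $g_{\xi_t}$. This function is the expected gain for one sampled DAG. Each sampled gain is nonnegative and submodular, by Lemma~\ref{lem:gain} with $a$ a point mass, and is at most $W=\max_{G\in\mathcal G}\sum_{e\in E'(G)}w(e)$ in every round. So Theorem~\ref{thm:nmscg} applies. Lemma~\ref{lem:gain} also gives $\max_{|J|\le q}g_{\xi_t}(J)\ge\delta_t/m$. Therefore
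\[
\E[\delta_{t+1}\mid\xi_t]\le\Big(1-\frac1{\eu m}\Big)\delta_t+\eta .
\]
Taking expectations and iterating,
\[
\E[\delta_m]\le\Big(1-\frac1{\eu m}\Big)^m\delta_0+m\eta\le\eu^{-1/\eu}\,\Feo(\xi^*)+\epsilon .
\]
A sampled difference takes two evaluations of $R$, so the total cost is $m\cdot\bigO(p^{5/2}/\eta^3)=\bigO(m^4p^{5/2}/\epsilon^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:deal}}

Feasibility and the number of evaluations are clear from the procedure. Up to direction, $E'(G)$ is the same for all $G\in\mathcal G$. If its total weight is $0$ there is nothing to prove, so scale that weight to $1$. Then $Q_G$ takes values in $[0,1]$.

Let $Q=\E_G[Q_G]$, and let $Q^*=Q(U^*)$ be its maximum over sets of size $k$. The targets of $\xi^*$ number at most $k$ and meet every hull that $\xi^*$ cuts, so $Q^*\ge\Feo(\xi^*)$. A uniformly random $k$-set meets any given hull with probability at least $k/p$, so $Q^*\ge k/p$.

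\paragraph{Covering} The greedy bound for coverage functions \cite{nemhauser} gives $\hat Q(U)\ge(1-1/\eu)\hat Q(U^*)$. Hence $\E[\hat Q(U)]\ge(1-1/\eu)Q^*$.

\paragraph{Sampling} Put $\mu=\eu^\lambda-1$. For a fixed $k$-set $V$, convexity gives $\E[\eu^{\lambda Q_G(V)}]\le1+\mu Q(V)\le\eu^{\mu Q(V)}$. By independence, $\E\big[\exp\big(N(\lambda\hat Q(V)-\mu Q(V))\big)\big]\le1$. Bounding the term for $U$ by the sum over all of the at most $p^k$ sets $V$, and using Jensen's inequality, we get
\[
\lambda\,\E[\hat Q(U)]-\mu\,\E[Q(U)]\le\frac{k\ln p}{N}\le\lambda^2\,\frac kp\le\lambda^2Q^* .
\]
Since $\lambda/\mu\ge\eu^{-\lambda}\ge1-\lambda$, it follows that
\[
\E[Q(U)]\ge(1-\lambda)(1-1/\eu-\lambda)\,Q^*\ge(1-1/\eu-2\lambda)\,\Feo(\xi^*).
\]

\paragraph{Grouping} Fix $U$ and a hull $S$ that meets it. Choose $i\in S\cap U$ and $j\in S\setminus\{i\}$. If $m\ge2$, the intervention containing $i$ also contains $j$ with probability at most $(q-1)/(mq-1)\le1/m$, and otherwise it cuts $S$. If $m=1$, the intervention contains exactly one of $i,j$ with probability $1/2$. By \eqref{eq:cut},
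\[
\E[\Feo(\xi)\mid U]\ge\max\{1/2,\,1-1/m\}\,Q(U),
\]
and taking expectations completes the proof. \qed

\end{document}
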